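# On the Limits of the Monotone Theory with Large Output Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Say that a function from $\{0,1\}^n$ to a lattice has size at most $s$ if it has a DNF and a CNF, with coefficients in the lattice, of at most $s$ terms and $s$ clauses. Bshouty, Tamon and Wilson learn such functions in polynomial time with membership queries and $O(s^2)$ equivalence queries. For monotone functions they need $s$ equivalence queries.

We prove lower bounds for both problems, for randomized learners with arbitrary circuits as hypotheses. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, a polynomial time learner over partition lattices needs $s-O(\sqrt s)$ equivalence queries in the monotone case and more than $s^{4/3-\epsilon}$ in general. The first bound is optimal, including its leading constant. With an NP oracle, $0$ and $2s+1$ equivalence queries suffice.

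The proofs rest on a construction showing that monotone duality, which takes quasi-polynomial time for boolean outputs, is coNP-complete when the outputs are partitions or subspaces. We also show unconditionally that set-valued functions of $O(\log s)$ variables require $\Omega(s^2/\log s)$ queries in total.

## 1 Introduction

Many functions return a structured object and not a single bit. Consider a network in which each link works when certain switches are on, and map each setting of the switches to the partition of the nodes into connected components. This function can be described from below, by listing links with the conditions under which they work. It can also be described from above, by listing cuts with the conditions under which nothing crosses them. The two descriptions are a DNF and a CNF over the lattice of partitions.

Bshouty, Tamon and Wilson [BTW98] introduced such formulas over an arbitrary bounded lattice and extended the monotone theory of [Bs95] to them. Define the *size* of a function as the larger of its DNF size and its CNF size. Given efficient lattice operations, their algorithms learn in polynomial time

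- monotone functions of size $s$, using membership queries and $s$ equivalence queries, apart from a final confirming query [BTW98, Lemma 5.4];
- arbitrary functions of size $s$, using $O(s^2n^2)$ membership queries and $O(s^2)$ equivalence queries [BTW98, Theorem 5.1].

We ask how far these bounds can be lowered.

The boolean case suggests that the first bound is wasteful. Learning a monotone boolean function from membership queries alone reduces to *monotone duality*, the problem of comparing a monotone DNF with a monotone CNF [BI95, GK99]. Fredman and Khachiyan [FK96] solve duality in quasi-polynomial time. Its complexity is now known to be $N^{O(\sqrt{\log N/\log\log N})}$ [EGR26], which is optimal under the Exponential Time Hypothesis [KKW26]. So for boolean outputs, and coordinate by coordinate for set-valued outputs, a quasi-polynomial time learner needs no equivalence queries at all.

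For two classical non-distributive lattices we show that almost none of the queries can be saved. Let $\Pi_m$ be the lattice of partitions of an $m$-element set. Let $\Sigma_m$ be the lattice of subspaces of $\mathbb F^m$, where $\mathbb F$ is any fixed finite field. Polynomial time means polynomial in $n$, $m$ and $s$.

**Theorem 1:** *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no randomized polynomial time algorithm learns monotone $\Pi_m$-valued functions of size at most $s$ using membership queries and, for all large $s$, at most $s-7\sqrt s$ equivalence queries. The same holds for $\Sigma_m$.*

Without monotonicity the number of equivalence queries must be superlinear.

**Theorem 2:** *Let $0<\epsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no randomized polynomial time algorithm learns $\Pi_m$-valued functions of size at most $s$ using membership queries and $O(s^{4/3-\epsilon})$ equivalence queries.*

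Both theorems extend to quasi-polynomial time learners if SAT has no circuits of quasi-polynomial size. Some complexity assumption is necessary, because with an NP oracle the two problems need only $0$ and $2s+1$ equivalence queries (Lemma 6.1).

The source of the hardness is the following result.

**Theorem 3:** *Deciding whether a monotone DNF and a monotone CNF over $\Pi_m$ are equivalent, with $m$ part of the input, is coNP-complete. This holds even when every term and clause has at most four variables. The same holds for $\Sigma_m$.*

One more result concerns the total number of queries and needs no assumption.

**Theorem 4:** *For every large $s$ there is a class of functions of $O(\log s)$ variables and size at most $s$, with values in the lattice of subsets of a set of at most $s^2$ elements, for which every randomized learner needs $\Omega(s^2/\log s)$ membership and equivalence queries in total.*

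On this class the algorithm of [BTW98] is optimal up to a factor $O(\log^3s)$. For boolean functions with the same parameters, the halving algorithm [L88] uses only $O(s\log s)$ queries.

Theorem 2 leaves a gap between the exponents $4/3$ and $2$. Also, our lower bounds concern the two general results quoted above. We claim nothing for the special case of decision trees.

Bshouty, Goldman, Hancock and Matar [BGHM96] proved lower bounds on equivalence queries for several boolean classes. By Lemma 6.1, no argument that only counts queries can give Theorems 1 and 2. Dualization is known to be hard for boolean functions whose *domain* is a succinctly described lattice [BK17, DN19]. Here the domain is the ordinary cube and the lattice is the range.

Three earlier ideas enter our proofs. The reduction for Theorem 3 starts from the standard two-rail encoding of SAT, and is close in spirit to the hardness results for monotone depth-three formulas in [GK99]. The additional point is that a small DNF and a small CNF can be made to agree everywhere except at the solutions. Placing information where an efficient learner cannot query is an idea of Angluin and Kharitonov [AK95]. The conversion of a learner that needs few counterexamples into small circuits follows the student–teacher argument of Krajíček, Pudlák and Sgall [KPS90].

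Section 2 fixes the model and notation. Section 3 proves Theorem 3, whose construction is then used for Theorem 1 in Section 4 and for Theorem 2 in Section 5. Section 6 treats learners with more computing power and proves Theorem 4.

## 2 Preliminaries

### 2.1 The Learning Model

We work in Angluin's exact model [A88]. The target is a function $f:\{0,1\}^n\to\mathcal L$. The learner is given $n$, the lattice parameter $m$, and an upper bound $s$ on the size of $f$. Partitions are written as sorted lists of blocks and subspaces as reduced echelon bases, so lattice operations take polynomial time. There are two kinds of query.

- *Membership query:* the learner names $x$ and receives $f(x)$.
- *Equivalence query:* the learner submits an arbitrary boolean circuit $H$ whose outputs encode lattice elements. A teacher confirms that $H=f$ or returns a point where they differ.

For every target and every teacher, the learner must output a circuit for $f$ with probability at least $2/3$. We enforce its time bound with a clock, so that the bound also holds on targets of size greater than $s$.

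### 2.2 Function Representation

A *term* is a conjunction of literals, possibly empty. We identify it with its set of satisfying assignments. For $\lambda\in\mathcal L$ and a boolean condition $C$, put

$$
\lambda C=\begin{cases}\lambda&C=1\\ \bot&C=0,\end{cases}
\qquad\qquad
\lambda\vee C=\begin{cases}\top&C=1\\ \lambda&C=0.\end{cases}
$$

Following [BTW98], a DNF and a CNF are expressions

$$
\bigvee_i\lambda_iT_i\qquad\text{and}\qquad\bigwedge_j(\mu_j\vee\neg D_j),
$$

where the $T_i$ and $D_j$ are terms. We call $D_j$ a *co-term*; it is the set on which the $j$th clause is false. The formulas are *monotone* if the $T_i$ have only positive literals and the $D_j$ only negative ones. For a fixed vector $y$, the condition $[z\ge y]$ is a positive term and $[z\le y]$ is a negative term.

We use three rules, none of which needs distributivity. Each has a dual for CNFs and co-terms.

1. Multiplying a DNF by a term $Z$ gives a DNF with terms $T_i\wedge Z$.
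2. If $f_1,\dots,f_h$ have DNFs whose terms all belong to a set $\mathcal T$, then $(f_1,\dots,f_h)$ has a DNF over the product lattice with at most $|\mathcal T|$ terms. To see this, merge equal terms by joining their coefficients, and use the coefficient $\bot$ where a term is absent.
3. If $\iota$ is a lattice embedding, then $\iota\circ f$ has a DNF with the terms of a DNF for $f$ and the empty term. The empty term has coefficient $\iota(\bot)$.

The product $(\Pi_m)^h$ embeds in $\Pi_{mh}$ by disjoint union, and $(\Sigma_m)^h$ embeds in $\Sigma_{mh}$ by direct sum. We regard tuples of functions as single functions in this way.

**Lemma 2.1** *Let $F^0\le F^1$ be functions that agree outside a set $E$ and take the constant values $\alpha$ and $\gamma$, respectively, on $E$. Let $T$ and $D$ be terms containing $E$. If $F^1\ge\gamma$ on $T$, then $F^1=F^0\vee\gamma T$. If $F^0\le\alpha$ on $D$, then $F^0=F^1\wedge(\alpha\vee\neg D)$.*

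**Proof** The function $F^0\vee\gamma T$ lies between $F^0$ and $F^1$, and it equals $\gamma$ on $E$. The second statement is dual. ∎

## 3 Comparing a Monotone DNF with a Monotone CNF

In this section we build, from a 3-CNF, two monotone formulas that differ exactly at its satisfying assignments.

A 3-CNF on $k\ge2$ variables is a set of clauses, each with one to three literals on distinct variables. There are at most $8k^3$ possible clauses. The *code* of $w\in\{0,1\}^k$ is the vector $z=(z_{j,0},z_{j,1})_{j\le k}$ in which $z_{j,\xi}=1$ if and only if $w_j=\xi$.

**Lemma 3.1** *From a 3-CNF $\theta$ on $k$ variables one can construct in polynomial time a monotone DNF $A$ and a monotone CNF $B$ on $2k$ variables, over $\Pi_m$ or over $\Sigma_m$, such that*

1. *$m=O(k^4)$ depends only on $k$, and every term and co-term has at most four variables;*
2. *$A(z)\le B(z)$ for all $z$;*
3. *$A(z)\ne B(z)$ if and only if $z$ is the code of an assignment satisfying $\theta$.*

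**Proof** Put $c_j=z_{j,0}\vee z_{j,1}$. Let $p_1,\dots,p_I$ list the following positive terms:

- $z_{j,0}z_{j,1}$, for each $j$;
- for each clause of $\theta$, the conjunction of the at most three variables that encode its falsifying assignment.

Repeat terms so that $I=9k^3$. A vector $z$ is the code of a satisfying assignment exactly when every $c_j$ is $1$ and every $p_i$ is $0$.

Take a graph with two poles $\sigma,\tau$ joined by $I$ internally disjoint paths

$$
\sigma=v_{i,0},\ v_{i,1},\ \dots,\ v_{i,k}=\tau .
$$

Let $V$ be its vertex set and $m=|V|$. The edge $v_{i,j-1}v_{i,j}$ is *live* at $z$ if $p_i\wedge c_j=1$. This condition is a disjunction of two positive terms of at most four variables.

The DNF $A$ contains these two terms for every edge $uv$. Over $\Pi_m$, their coefficient is the partition that merges only $u$ and $v$. Over $\Sigma_m$, it is the span of $\mathbf 1_u-\mathbf 1_v$. Thus $A(z)$ is the partition into components of the live graph or, over $\Sigma_m$, the space of vectors that sum to zero on each component.

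Next we declare certain vertex sets to be *enabled* at $z$:

- $V$, always;
- $\{v_{i,j}\}$ for $0<j<k$, when $p_i=0$;
- $\{v_{i,j},\dots,v_{i,j'-1}\}$ for $1\le j<j'\le k$, when $c_j=c_{j'}=0$;
- $S_j=\{v_{i,l}: i\le I,\ l<j\}$ for $1\le j\le k$, when $c_j=0$.

Each condition is a disjunction of at most three negative terms of at most four variables. These are the co-terms of $B$. Over $\Pi_m$, the coefficient belonging to a set $S$ is the partition into $S$ and $V\setminus S$, with an empty block omitted. Over $\Sigma_m$, it is the space of vectors that sum to zero on $S$.

No live edge leaves an enabled set. Hence enabled sets are unions of components, and $A(z)\le B(z)$.

Suppose the indicator of every component is an integer combination of indicators of enabled sets. Then the enabled sets separate the components, and a vector summing to zero on all enabled sets sums to zero on all components. So $A(z)=B(z)$ in both lattices. Since $V$ is enabled, it suffices to check this condition for all components but one. There are three cases.

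- *Case 1: some $c_j$ is $0$.* Let $j_0$ be the least such index. The interior vertices of a path with $p_i=0$ are singleton components, and these are enabled. On a path with $p_i=1$, a component containing no pole is a segment between consecutive dead edges, and it is enabled. The component of $\sigma$ is $S_{j_0}$ with some enabled singletons removed. Only the component of $\tau$ remains, so $A(z)=B(z)$.

- *Case 2: every $c_j$ is $1$ and some $p_i$ is $1$.* One component contains both poles, and all the others are enabled singletons. Again $A(z)=B(z)$.

- *Case 3: every $c_j$ is $1$ and every $p_i$ is $0$.* No edge is live, so $A(z)=\bot$. The enabled sets are $V$ and the interior singletons. Hence $B(z)$ merges $\sigma$ with $\tau$, or is the span of $\mathbf 1_\sigma-\mathbf 1_\tau$. So $A(z)\ne B(z)$. ∎

**Proof of Theorem 3** Both formulas can be evaluated in polynomial time, so equivalence is in coNP. By Lemma 3.1, $\theta$ is unsatisfiable if and only if $A\equiv B$. ∎

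## 4 Learning Monotone Functions

If $\theta$ has one solution, then the choice between $A$ and $B$ is a bit that can be read only at that solution. We first show that $h$ such bits cost about $h/2$ counterexamples. We then pack almost $2s$ of them into a monotone function of size $s$.

### 4.1 Hidden Bits

Let $U_k$ be the set of 3-CNFs on $k$ variables with exactly one satisfying assignment. Then $|U_k|\le2^{8k^3}$. For $\theta=(\theta_1,\dots,\theta_h)\in U_k^h$, write $w_e$ for the solution of $\theta_e$.

**Definition 1** *Let $h$, $n$ and the lattice parameter be polynomially bounded functions of $k$. A* family with $h$ hidden bits *assigns to each $\theta\in U_k^h$ sets $E_1,\dots,E_h\subseteq\{0,1\}^n$, points $x_e\in E_e$, and functions $f_{\theta,\beta}$ for $\beta\in\{0,1\}^h$, with the following properties.*

- *(H1) $f_{\theta,\beta}(x)$ is computable in polynomial time from $\theta$, $\beta$ and $x$.*
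- *(H2) For fixed $\theta$, the value $f_{\theta,\beta}(x)$ depends only on the bits $\beta_e$ with $x\in E_e$. The point $x_e$ lies in no $E_{e'}$ with $e'\ne e$, and changing $\beta_e$ changes the value at $x_e$.*
- *(H3) Given $\theta$ and $e$, one can in polynomial time test membership in $E_e$, compute $w_e$ from any point of $E_e$, and compute $x_e$ from $w_e$.*

**Lemma 4.1** *Fix a family with $h$ hidden bits and a learner running in time $t(k)$. Suppose that for all large $k$, all $\theta$ and all teachers, the learner outputs $f_{\theta,\beta}$ after at most $h/2-2\sqrt h$ equivalence queries with probability at least $5/8$. Here the probability is over its coins and a uniform $\beta$. If $t$ is polynomial, then SAT has polynomial size circuits. If $t$ is quasi-polynomial, then SAT has quasi-polynomial size circuits.*

**Proof** Use the teacher that compares each hypothesis with the target at $x_1,x_2,\dots,x_h$, in this order, and returns the first disagreement. If there is none, it gives any correct answer. We apply the same scan to the learner's final output. Index $e$ is *opened* the first time a scan reaches $x_e$.

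We observe the run until one of three things happens:

- a scan passes all $h$ points without a disagreement;
- the run ends;
- the learner asks a membership query in some $E_e$ with $e$ unopened.

In the last case we say that the learner *finds* $e$. We first show that it finds some index with probability greater than $1/2$.

Let $X_e=0$ if $e$ is opened during the observation and the hypothesis that opens it is correct at $x_e$. Otherwise let $X_e=1$.

Fix the coins. By (H2), all answers given during the observation and before $e$ is opened depend only on $\beta_1,\dots,\beta_{e-1}$. These bits therefore determine $X_1,\dots,X_{e-1}$, whether $e$ is opened, and which hypothesis opens it. That hypothesis is correct at $x_e$ for at most one value of $\beta_e$. Hence

$$
\Pr[X_e=1\mid\text{coins},\beta_1,\dots,\beta_{e-1}]\ge1/2 .
$$

So $\sum_eX_e$ stochastically dominates a binomial variable with parameters $h$ and $1/2$. By Chebyshev's inequality,

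$$
\Pr\Big[\sum_eX_e\le h/2-2\sqrt h\Big]\le1/16 .
$$

Suppose the learner succeeds within its query bound and finds no index. Its output passes the scan, so every index is opened during the observation. Each $e$ with $X_e=1$ then supplied the counterexample to a different equivalence query, and so $\sum_eX_e\le h/2-2\sqrt h$. Thus, for every $\theta$, some index is found with probability at least $5/8-1/16>1/2$.

Now let $W\subseteq U_k$ be nonempty, and draw $\theta_1,\dots,\theta_h$ independently and uniformly from $W$. Some particular index $e$ is found with probability at least $1/(2h)$. By averaging, we can fix the coins, $\beta$, and all $\theta_{e'}$ with $e'\ne e$, so that $e$ is found for at least a $1/(2h)$ fraction of the choices $\theta_e\in W$.

Hardwire these data, together with the solutions $w_{e'}$ for $e'\ne e$, into a circuit with input $\theta_e$. By (H1) and (H3), the circuit can simulate the observed run until $e$ is about to be opened, and it does not need $w_e$ to do so. If $e$ is found, the circuit outputs $w_e$. Its size is polynomial in $k$ and $t(k)$.

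Start with $W=U_k$, remove the formulas solved by this circuit, and repeat. After $2h(8k^3+1)$ rounds nothing remains. Run all the resulting circuits, and accept if one of their outputs satisfies the input formula. This accepts every member of $U_k$ and rejects every unsatisfiable formula.

Valiant and Vazirani [VV86] give a randomized polynomial time reduction that preserves unsatisfiability and maps a satisfiable formula to a uniquely satisfiable one with inverse polynomial probability. Convert its output parsimoniously to 3-CNF, and pad it to a common number of variables using unit clauses. Repeating the reduction and fixing its coins gives the required circuits for SAT. ∎

Both of our families use the same ingredients. Extend $\theta_e$ by $\lceil\log_2h\rceil$ new variables, fixed by unit clauses to the binary expansion of $e-1$. Put $K=k+\lceil\log_2h\rceil$. Let $y_e\in\{0,1\}^{2K}$ be the code of the unique solution of the extended formula. The vectors $y_e$ are distinct, and none is all zeros or all ones.

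Let $g_e^0$ and $g_e^1$ be the DNF and the CNF that Lemma 3.1 gives for the extended formula. They are monotone, they satisfy $g_e^0\le g_e^1$, and they differ exactly at $y_e$.

Call a term on these $2K$ variables *short* if it has at most four literals. Let $P=O(K^4)$ be the number of short positive terms, including the empty one. There are equally many short negative terms.

### 4.2 The Monotone Family

**Proof of Theorem 1** Put $s=k^{10}$ and $h=2(s-4\sqrt s)$. Then $K=O(k)$, so $P\le\sqrt s$ for large $k$. On $n=2K$ variables define the monotone function

$$
f_{\theta,\beta}(z)=\big(g_1^{\beta_1}(z),\dots,g_h^{\beta_h}(z)\big).
$$

With $E_e=\{y_e\}$ and $x_e=y_e$, this is a family with $h$ hidden bits. In particular (H1) holds, since both $g_e^0$ and $g_e^1$ are constructed without knowing $w_e$.

By monotonicity and Lemma 2.1,

$$
g_e^1=g_e^0\vee g_e^1(y_e)[z\ge y_e],
\qquad
g_e^0=g_e^1\wedge\big(g_e^0(y_e)\vee\neg[z\le y_e]\big).
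$$

So a coordinate with $\beta_e=1$ needs one term besides the short positive terms, and it needs only short negative co-terms. A coordinate with $\beta_e=0$ needs one extra co-term and no extra term. All coordinates share the short terms and co-terms. Writing $|\beta|$ for the number of ones in $\beta$, rules 2 and 3 bound the size of $f_{\theta,\beta}$ by

$$
P+\max(|\beta|,\,h-|\beta|).
$$

By Chebyshev's inequality, with probability at least $15/16$ the maximum is at most $h/2+2\sqrt h\le s-\sqrt s$. In that event the size is at most $s$.

A learner as in the theorem therefore succeeds with probability at least $\frac{15}{16}\cdot\frac23=\frac58$. It asks at most $s-7\sqrt s\le h/2-2\sqrt h$ equivalence queries. Lemma 4.1 completes the proof. ∎

## 5 Learning Functions That Are Not Monotone

In Section 4 each hidden bit used a term or co-term of its own. For a superlinear bound, one term must serve many hidden bits, so it must contain the solutions of many formulas. Yet a counterexample for one bit must reveal nothing about the other solutions in that term. We arrange this with the points and lines of an affine plane.

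We need one more property of partitions.

**Lemma 5.1** *There are a lattice embedding $\iota:\Pi_m\to\Pi_{2m}$ and an element $\nu\in\Pi_{2m}$ such that $\nu\vee\iota(\pi)=\top$ and $\nu\wedge\iota(\pi)=\bot$ for every $\pi\in\Pi_m$.*

**Proof** Add a copy $v'$ of every element $v$. Let $\iota(\pi)$ consist of the blocks of $\pi$ and one block containing all the copies. Let $\nu$ have the blocks $\{v,v'\}$. In the join, every element is connected to the block of copies. The meet is discrete because $\iota(\pi)$ separates each $v$ from $v'$. ∎

### 5.1 The Construction

Let $q$ be a prime. We use $a$ for the $q^2$ points of $\mathbb F_q^2$ and $b$ for its $q^2$ non-vertical lines. Let $R$ be the set of the $q^3$ pairs $(a,b)$ with $a\in b$. For each $r\in R$ take a block $z_r$ of $2K$ variables, so that $n=2Kq^3$.

There will be $h=q^4$ hidden bits. We identify their indices with the triples $e=(a,b,l)$, where $(a,b)\in R$ and $1\le l\le q$.

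Define two kinds of term.

- $Z_a$ says that $z_{a',b'}$ is all zeros for every $(a',b')\in R$ with $a\in b'$ and $a'\ne a$.
- $J_b$ says that $z_{a',b'}$ is all ones for every $(a',b')\in R$ with $a'\in b$ and $b'\ne b$.

**Lemma 5.2** *Let $(a,b)\in R$.*

1. *The terms $Z_a$ and $J_b$ involve disjoint sets of blocks, and neither involves $z_{a,b}$.*
2. *$J_b$ sets every block $z_{a,b'}$ with $b'\ne b$ to all ones. $Z_a$ sets every block $z_{a',b}$ with $a'\ne a$ to all zeros.*

**Proof** A block $z_{a',b'}$ common to both terms would give two distinct points $a,a'$ lying on two distinct lines $b,b'$, which is impossible. The other statements are immediate from the definitions. ∎

For $e=(a,b,l)$ and $\xi\in\{0,1\}$, write $G_e^\xi(z)=\iota(g_e^\xi(z_{a,b}))$ and define

$$
F_e^\xi(z)=
\begin{cases}
G_e^\xi(z)&Z_a=1,\ J_b=1\\
\top&Z_a=1,\ J_b=0\\
\bot&Z_a=0,\ J_b=1\\
\nu&Z_a=0,\ J_b=0.
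\end{cases}
$$

The target is the tuple $f_{\theta,\beta}=(F_e^{\beta_e})_e$.

**Lemma 5.3** *These functions form a family with $h$ hidden bits, provided $q$ is polynomially bounded in $k$.*

**Proof** The definition gives (H1). We have $F_e^0\le F_e^1$, and the two functions differ exactly on

$$
E_e=\{z: Z_a(z)=J_b(z)=1,\ z_{a,b}=y_e\}.
$$

Let $x_e$ have $y_e$ in block $(a,b)$, ones in the blocks of $J_b$, and zeros elsewhere. By Lemma 5.2(1), $x_e\in E_e$. The only non-constant block of $x_e$ equals $y_e$, while every point of $E_{e'}$ has a block equal to $y_{e'}$. So $x_e\notin E_{e'}$ for $e'\ne e$. This proves (H2). Property (H3) follows from the descriptions of $E_e$ and $x_e$. ∎

### 5.2 The Size of the Target

**Lemma 5.4** *Every $f_{\theta,\beta}$ has size at most $n+q^3P+q^3+1$.*

**Proof** Fix $e=(a,b,l)$. Checking the four cases with Lemma 5.1 gives

$$
F_e^\xi\;=\;\nu(\neg J_b)\ \vee\ G_e^\xi Z_a\;=\;(\nu\vee Z_a)\wedge(G_e^\xi\vee\neg J_b).
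$$

The condition $\neg J_b$ is a disjunction of negative literals. So the first expression, with rules 1 and 3, gives a DNF for $F_e^0$. Its terms are single negative literals and conjunctions of $Z_a$ with a short positive term on $z_{a,b}$.

Dually, the second expression gives a CNF for $F_e^1$. Its co-terms are single positive literals and conjunctions of $J_b$ with a short negative term on $z_{a,b}$.

Over all $e$, these formulas use at most $n+q^3P$ distinct terms and at most as many co-terms.

It remains to give a DNF for $F_e^1$ and a CNF for $F_e^0$. Define

$$
T_{a,l}=Z_a\wedge\bigwedge_{b'\ni a}[z_{a,b'}\ge y_{(a,b',l)}],
\qquad
D_{b,l}=J_b\wedge\bigwedge_{a'\in b}[z_{a',b}\le y_{(a',b,l)}].
$$

On $E_e$ the block $z_{a,b}$ equals $y_e$. By Lemma 5.2(2), the other blocks $z_{a,b'}$ are all ones there, and the other blocks $z_{a',b}$ are all zeros. Hence both $T_{a,l}$ and $D_{b,l}$ contain $E_e$.

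The values of $F_e^0$ and $F_e^1$ on $E_e$ are $\alpha=\iota(g_e^0(y_e))$ and $\gamma=\iota(g_e^1(y_e))$.

- On $T_{a,l}$ we have $Z_a=1$ and $z_{a,b}\ge y_e$, so $F_e^1\ge G_e^1\ge\gamma$.
- On $D_{b,l}$ we have $J_b=1$ and $z_{a,b}\le y_e$, so $F_e^0\le G_e^0\le\alpha$.

Lemma 2.1 now gives

$$
F_e^1=F_e^0\vee\gamma T_{a,l},
\qquad
F_e^0=F_e^1\wedge(\alpha\vee\neg D_{b,l}).
$$

There are only $q^3$ terms $T_{a,l}$ and $q^3$ co-terms $D_{b,l}$. Rules 2 and 3 give the bound. ∎

**Proof of Theorem 2** Choose an integer $c\ge1$ with $(3+4/c)(4/3-\epsilon)<4$, and a prime $q$ with $k^c\le q\le2k^c$. Let $s$ be the bound of Lemma 5.4. Since $K=O(k)$,

$$
s=O(q^3k^4)=O(q^{3+4/c}).
$$

Therefore $s^{4/3-\epsilon}=o(q^4)=o(h)$. For large $k$, a learner as in the theorem asks fewer than $h/2-2\sqrt h$ equivalence queries. It succeeds on every $f_{\theta,\beta}$ with probability at least $2/3$. Lemmas 5.3 and 4.1 complete the proof. ∎

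## 6 Learners with More Computing Power

### 6.1 Equivalence Queries with an NP Oracle

We now show that Theorems 1 and 2 need a complexity assumption. The algorithm runs the downward walk of [Bs95, BTW98] together with its dual. For monotone boolean functions, this use of an NP oracle appears in [BCGKT96].

**Lemma 6.1** *With an NP oracle, functions of size $s$ over $\Pi_m$ or $\Sigma_m$ are learnable in polynomial time using membership queries and at most $2s+1$ equivalence queries. For monotone functions, membership queries alone suffice.*

**Proof** Write $f=\bigvee_i\lambda_iT_i=\bigwedge_j(\mu_j\vee\neg D_j)$ with at most $s$ terms and $s$ co-terms. Let $[a,x]$ be the smallest subcube containing the points $a$ and $x$. The learner keeps a set $\Gamma$ of base points, initially empty. For each $a\in\Gamma$ it keeps sets $N_a$ and $N'_a$ of queried points, also initially empty. These define

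$$
H_a(x)=\bigvee_{y\in N_a\cap[a,x]}f(y),
\qquad
H'_a(x)=\bigwedge_{y\in N'_a\cap[a,x]}f(y).
$$

Given a point $x$ with $f(x)\not\le H_a(x)$, move it one bit at a time towards $a$ for as long as this condition can be kept. Add the endpoint $y$ to $N_a$. The point $y$ is new, since $f(y)\not\le H_a(y)$.

Some term $T_i$ containing $y$ has $\lambda_i\not\le H_a(y)$. Every neighbour $y'$ of $y$ that is closer to $a$ has $f(y')\le H_a(y')\le H_a(y)$, and so lies outside $T_i$. Thus $y$ is the point of $T_i$ nearest to $a$. It follows that $|N_a|\le s$. The dual walk gives $|N'_a|\le s$.

The learner uses the oracle to search for $x$ and $a,a'\in\Gamma$ with $H'_{a'}(x)\not\le H_a(x)$. For such a triple, either $f(x)\not\le H_a(x)$ or $H'_{a'}(x)\not\le f(x)$, so one of the two walks adds a point. When no triple exists, the learner asks an equivalence query with $H=\bigwedge_{a\in\Gamma}H_a$ and adds the counterexample $x$ to $\Gamma$.

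We claim that $x$ lies in some $T_i$ or $D_j$ that contains no earlier base point. Suppose not.

- Every $D_j$ containing $x$ contains some earlier $a\in\Gamma$. Then $[a,x]\subseteq D_j$, so $H(x)\le H_a(x)\le\mu_j$. Hence $H(x)\le f(x)$.
- Every $T_i$ containing $x$ contains some earlier $a'\in\Gamma$. Then $\lambda_i\le H'_{a'}(x)\le H(x)$. Hence $f(x)\le H(x)$.

So $x$ is not a counterexample, which proves the claim. There are therefore at most $2s$ counterexamples.

For monotone $f$, maintain only $H_{0^n}$ and $H'_{1^n}$. They satisfy $H_{0^n}\le f\le H'_{1^n}$, so both equal $f$ once the search fails. ∎

Lemma 4.1 applies equally to learners that take polynomial advice. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, such advice can replace the oracle in Lemma 6.1. For learners with advice, the conclusions of Theorems 1 and 2 are therefore each *equivalent* to $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

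### 6.2 The Total Number of Queries

Lemma 6.1 trades equivalence queries for membership queries. No amount of computation brings their sum much below $s^2$.

**Proof of Theorem 4** Let $d$ be the largest integer with $2^d\le s/2$, and let $d'$ be the largest with $(2d+1)2^{d'}\le s$. Put $\Omega=\{0,1\}^d\times\{0,1\}^{d'}$. Then $|\Omega|=\Theta(s^2/\log s)$. For $\Lambda\subseteq\Omega$, define $f_\Lambda:\Omega\to2^\Omega$ by

$$
f_\Lambda(u,v)=\{(a,b):b\ne v\}\ \cup\ \big(\Lambda\cap\{(u,v)\}\big).
$$

A DNF for $f_\Lambda$ consists of

- the $2d'$ terms $[v_i=\xi]$, with coefficients $\{(a,b):b_i\ne\xi\}$;
- the $2^d$ terms $[u=a]$, with coefficients $\Lambda\cap(\{a\}\times\{0,1\}^{d'})$.

A CNF has, for each fixed $b$,

- the $2d$ co-terms $[v=b]\wedge[u_i=\xi]$, whose coefficients omit exactly the pairs $(a,b)$ with $a_i\ne\xi$;
- the co-term $[v=b]$, whose coefficient omits exactly the pairs $(a,b)\notin\Lambda$.

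So $f_\Lambda$ has size at most $s$ for large $s$. Its value at a point is one of two known sets, according to whether that point lies in $\Lambda$.

Choose $\Lambda$ uniformly, and expose its bits only when they are needed. A membership query exposes at most one bit. The teacher answers an equivalence query by scanning $\Omega$ in a fixed order up to the first disagreement. Each newly exposed bit ends the scan with probability at least $1/2$, so a scan exposes at most two new bits in expectation.

Scan the final output as well. A learner with at most $Q$ queries then exposes at most $2(Q+1)$ bits in expectation. If its output is correct, all $|\Omega|$ bits have been exposed. Hence $2(Q+1)\ge\frac23|\Omega|$, that is, $Q\ge|\Omega|/3-1$. ∎

## 7 Open Problems

1. What is the right exponent in Theorem 2? Under our assumption it lies between $4/3$ and $2$.
2. Does a superlinear bound hold for subspace lattices? Lemma 5.1 gives comparable elements a common complement, which is impossible in a modular lattice.
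3. For which families of lattices can a monotone DNF and a monotone CNF be compared in quasi-polynomial time?

## References

[A88] D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.

[AK95] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences* 50, 1995.

[BCGKT96] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan and C. Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences* 52, 1996.

[BGHM96] N. H. Bshouty, S. A. Goldman, T. R. Hancock and S. Matar. Asking questions to minimize errors. *Journal of Computer and System Sciences* 52, 1996.

[BI95] J. C. Bioch and T. Ibaraki. Complexity of identification and dualization of positive Boolean functions. *Information and Computation* 123, 1995.

[BK17] M. A. Babin and S. O. Kuznetsov. Dualization in lattices given by ordered sets of irreducibles. *Theoretical Computer Science* 658, 2017.

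[Bs95] N. H. Bshouty. Exact learning Boolean functions via the monotone theory. *Information and Computation* 123, 1995.

[BTW98] N. H. Bshouty, C. Tamon and D. K. Wilson. On learning decision trees with large output domains. *Algorithmica* 20, 1998. Extended abstract in COLT 1995.

[DN19] O. Defrain and L. Nourine. Dualization in lattices given by implicational bases. arXiv:1901.07503, 2019.

[EGR26] K. Elbassioni, R. Gajjala and S. Ray. Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time. arXiv:2612.11633, 2026.

[FK96] M. L. Fredman and L. Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms* 21, 1996.

[GK99] V. Gurvich and L. Khachiyan. On generating the irredundant conjunctive and disjunctive normal forms of monotone Boolean functions. *Discrete Applied Mathematics* 96–97, 1999.

[KKW26] Y. Kobayashi, K. Kurita and K. Wasa. An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473, 2026.

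[KPS90] J. Krajíček, P. Pudlák and J. Sgall. Interactive computations of optimal solutions. In *Mathematical Foundations of Computer Science*, 1990.

[L88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.

[VV86] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47, 1986.
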